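\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adet}{\alpha_{\mathrm{det}}}
\newcommand{\aran}{\alpha_{\mathrm{ran}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\tr}{tr}

\title{Label-Independent Prediction Dimension of Random Convex Surrogates
for the Multi-Label Jaccard Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

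\begin{document}
\maketitle

\begin{abstract}
With $s$ labels, a random MinHash surrogate attains asymptotic Jaccard regret
$\alpha$ in prediction dimension $O(s/\alpha^2)$, and one good draw serves all
data distributions.  We ask what dimension is needed when the draw only has to
serve the distribution at hand, which is arbitrary but fixed beforehand.

Once $s$ exceeds a constant multiple of $1/\alpha^2$, the answer for small
$\alpha$ is
\[
  \Theta(1/\alpha^2),
\]
independently of the number of labels.  In contrast, a deterministic convex
surrogate with $o(s)$ coordinates has worst-case regret at least $1/2-o(1)$.
For all $s$ and $\alpha$, combining random quantile losses with MinHash gives
dimension $O(\sqrt s/\alpha)$, the square root of the previous bound.

We also determine the optimal exponents when the dimension $d$ is
superpolynomial and subexponential in $s$.  The best regret floor is
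$d^{-1+o(1)}$ for random surrogates and $d^{-1/2+o(1)}$ for deterministic ones.
The lower bounds cover all finite convex losses and all measurable links.  The
main tools are two inequalities that limit what a $d$-dimensional convex
minimizer reveals about random weights.
\end{abstract}

\section{Introduction}

The Jaccard score of a predicted label set is its intersection over union with
the true set.  \citet{zhang2026} showed that a convex surrogate exactly
calibrated for this score needs $\Theta(2^s)$ coordinates on $s$ labels.  He
also showed that regression on $O(s/\alpha^2)$ random signed MinHash features
leaves asymptotic regret at most $\alpha$.

That construction uses randomness to find a single feature map that is accurate
on all pairs of sets, and a union bound over these pairs produces the factor
$s$.  A learner needs less.  Its data distribution does not depend on its random
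seed, so it is enough that, for each distribution, the seed is likely to be
good.  We study the optimal regret floor under this requirement, with no
assumption on sparsity, noise, or label dependence.

Let $\adet(s,d)$ be the best worst-case floor of a $d$-dimensional convex
surrogate, and let $\aran(s,d)$ be the best worst-case expected floor of a random
one.  The table summarizes what is now known; $c>0$ is an absolute constant.
The first entry is due to \citet{zhang2026}, and the remaining bounds are proved
here.
\[
\begin{array}{l|cc}
 & \adet(s,d) & \aran(s,d)\\ \hline
\text{all }s,d & O\bigl(\min\{1,\sqrt{s/d}\}\bigr)
               & O\bigl(\min\{1/\sqrt d,\ \sqrt s/d\}\bigr)\\[2pt]
d\le cs & \Theta(1) & \Theta(d^{-1/2})\\[2pt]
s^{\omega(1)}\le d\le2^{o(s)} & d^{-1/2+o(1)} & d^{-1+o(1)}
\end{array}
\]
In both regimes, randomization is worth a factor of about $\sqrt d$.

The paper has three parts.  The first is a construction.  A quantile loss at a
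random level elicits one sample from the conditional label distribution, and $d$
samples give floor $O(1/\sqrt d)$.  Using MinHash features to estimate only the
error of the sample makes the two error bounds multiply, which gives
$O(\sqrt s/d)$.

The second is a method for lower bounds.  Feasible-subspace and topological
arguments choose a bad distribution after seeing the surrogate, so they do not
apply to random surrogates.  Counting bits does not apply either, since one real
coordinate can encode a whole label set, as it does in our construction.  We
show instead that the minimizer of a randomly reweighted sum of convex functions
on $\R^d$ obeys the same exponential-moment bound as a choice among $8^d$ fixed
options.  We also show that it barely responds to a shift of the weights in a
random direction.

The third part applies these tools to distributions with exponentially many tied
or nearly tied Jaccard reports.  One family extends the factorial distribution
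of \citet{zhang2026} to a core of any size.  It also shows that his MinHash
surrogate has the optimal exponent among deterministic surrogates in the last
regime of the table.  In that regime, this supplies the matching lower bound he
asked for.

\section{Setup and regret floors}

Let $\cY=2^{[s]}$ and $\Jac(A,B)=|A\cap B|/|A\cup B|$, with
$\Jac(\varnothing,\varnothing)=1$.  A \emph{pair} of dimension $d\ge1$ consists
of a surrogate $\Psi:\cY\times\R^d\to\R_+$, convex in its second argument, and a
Borel link $\pred:\R^d\to\cY$.  For a distribution $p$ on $\cY$, put
\[
 r_{\Jac}(p,B)=\max_{B'}\E_p\Jac(A,B')-\E_p\Jac(A,B),\qquad
 r_\Psi(p,u)=\E_p\Psi(A,u)-\inf_{u'}\E_p\Psi(A,u').
\]
The \emph{floor} of the pair at $p$ is
\[
 \fl(p)=\lim_{\varepsilon\downarrow0}\
 \sup\{r_{\Jac}(p,\pred(u)):r_\Psi(p,u)\le\varepsilon\}.
\]

For a data distribution with conditional laws $p_x$, the population regrets
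$\Reg_{\Jac}$ and $\Reg_\Psi$ are the averages of these conditional regrets over
the instance $X$.  Passing to almost surely convergent subsequences and using
the reverse Fatou lemma gives
\begin{equation}\label{eq:population}
 \Reg_\Psi(f_n)\to0\quad\Longrightarrow\quad
 \limsup_n\Reg_{\Jac}(\pred\circ f_n)\le\E_X\fl(p_X).
\end{equation}
For constant $X$, some sequence attains equality.  Hence a pair is
$\alpha$-approximately consistent in the sense of \citet{zhang2026} exactly when
$\fl(p)\le\alpha$ for all $p$.

A \emph{random pair} is a family of pairs indexed by a random seed $\omega$, such
that $\fl_\omega(p)$ is jointly measurable.  Define
\[
 \adet(s,d)=\inf_{\text{pairs}}\ \sup_p\ \fl(p),\qquad
 \aran(s,d)=\inf_{\text{random pairs}}\ \sup_p\ \E_\omega\fl_\omega(p).
\]
The seed is drawn once and shared by all instances.  By Fubini's theorem,
$\sup_p\E_\omega\fl_\omega(p)$ bounds the expected right-hand side
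of~\eqref{eq:population} for every data distribution.

Both quantities are nonincreasing in $d$.  They are nondecreasing in $s$, because
intersecting a report with $[s']$ cannot lower its score on an outcome contained
in $[s']$.  A lower bound may therefore leave labels unused.

We use two facts from \citet[Section~6.2]{zhang2026}.  The signed MinHash of a
set is a random function $\sigma:\cY\to\{-1,1\}$ satisfying
\begin{equation}\label{eq:minhash}
 \E[\sigma(A)\sigma(B)]=\Jac(A,B).
\end{equation}
Thus $\Jac(A,B)=\ip{\Phi(A)}{\Phi(B)}$ for unit vectors $\Phi(A)$ at mutual
distance at most $\sqrt2$.  Also, his Corollary~6.4 with $\rho=1/2$ gives
\begin{equation}\label{eq:zhang}
 \adet(s,d)\le5\sqrt{s/d}.
\end{equation}
Unmarked norms are Euclidean, and logarithms are natural.

\section{Related work}

\paragraph{Prediction dimension.}
\citet{ramaswamy2016} and \citet{finocchiaro2021} bound the dimension of a fixed,
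exactly consistent surrogate through flats of distributions that share a
minimizer.  Our deterministic bound in Section~\ref{sec:high} begins with their
idea.  \citet{nueve2024} reduce dimension by restricting the conditional
distribution, and \citet{hsu2009} use random label compression under sparsity.
For unrestricted Jaccard prediction at an arbitrary tolerance, \eqref{eq:zhang}
is the best earlier bound that we have found.  We have found no earlier lower
bound for arbitrary random convex surrogates.

\paragraph{Quantiles, sampling, and sketches.}
The quantile loss is classical \citep{koenker1978}.  \citet{agarwal2015} used
vectors of fixed quantiles to build low-dimensional surrogates under low-noise
conditions.  We randomize the levels and apply the standard error bound for
empirical kernel means \citep{smola2007} to the MinHash kernel
\citep{broder1997}.  That random linear measurements can gain a square-root
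factor over deterministic ones is known in information-based complexity; see
\citet{krieg2024}.  The lower bounds discussed there concern linear
measurements, whereas a convex minimizer is a nonlinear function of the
distribution.

\paragraph{Lower-bound tools.}
Our use of the Borsuk--Ulam theorem follows the theory of nonlinear widths
\citep{devore1989}.  The change of variables from a random linear perturbation to
the minimizer, and the comparison of the resulting Hessian determinants, come
from objective perturbation in differential privacy \citep{chaudhuri2011}.  That
analysis needs bounds on gradients and Hessians.  The inequalities in
Section~\ref{sec:tools} need none, which lets the perturbation tend to zero.  The
hypercontractive step in Appendix~\ref{app:high} is the usual proof of the
level-$k$ inequalities \citep[Chapter~9]{odonnell2014}.

\section{Random surrogates from quantiles and MinHash}\label{sec:upper}

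Fix a bijection $\iota:\cY\to\{1,\ldots,2^s\}$.  For $\tau\in(0,1)$ and $v\in\R$,
define the quantile loss
\[
 \ell_\tau(A,v)=\tau(\iota(A)-v)_++(1-\tau)(v-\iota(A))_+ .
\]
For $v\in\R^m$, round each coordinate to the nearest value of $\iota$, and let
$\widehat p(v)$ be the empirical distribution of the $m$ resulting sets.  All
ties are broken by a fixed order.

Draw $\tau_1,\ldots,\tau_m$ independently and uniformly from $(0,1)$.  The
\emph{quantile pair} has dimension $m$ and loss $\sum_j\ell_{\tau_j}(A,v_j)$.
Its link maximizes $\E_{\widehat p(v)}\Jac(A,B)$ over $B$.

For the \emph{corrected pair}, also draw independent copies
$\sigma_1,\ldots,\sigma_m$ of $\sigma$, and put
$\Phi_\pm(A)=m^{-1/2}(\sigma_j(A))_{j\le m}$.  On $\R^m\times\R^m$, use
\begin{align}
 \Psi(A,(v,z))&=\sum_{j=1}^m\ell_{\tau_j}(A,v_j)+\|z-\Phi_\pm(A)\|^2,\notag\\
 \pred(v,z)&\in\arg\max_B\Bigl\{\E_{\widehat p(v)}\Jac(A,B)
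   +\bigl\langle z-\E_{\widehat p(v)}\Phi_\pm(A),\Phi_\pm(B)\bigr\rangle\Bigr\}.
   \label{eq:link}
\end{align}

\begin{theorem}[Random upper bounds]\label{thm:upper}
For all $s,d\ge1$,
\[
 \aran(s,d)\le\min\Bigl\{\sqrt{2/d},\ 20\sqrt s/d\Bigr\}.
\]
Moreover, fix a data distribution and $0<\rho<1$.  With probability at least
$1-\rho$, the $d$-dimensional quantile pair satisfies
\[
 \E_X\fl(p_X)\le\sqrt{2/d}\,\bigl(1+\sqrt{\log(1/\rho)}\bigr).
\]
\end{theorem}

\noindent\emph{Proof sketch.}
At the surrogate minimizer, $\widehat p$ is the empirical distribution of $m$
independent samples from $p$.  Its kernel mean is within about $m^{-1/2}$ of that
of $p$.  The second term in~\eqref{eq:link} estimates the remaining score error,
with accuracy $O(\sqrt{s/m})$ times this distance.  Appendix~\ref{app:upper} has
the details.

\begin{remark}[Dimension, precision, and decoding]
A quantile coordinate carries $s$ bits, and the links search over all reports.
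Theorem~\ref{thm:upper} concerns prediction dimension only.  It makes no claim
about running time or about the speed of convergence in~\eqref{eq:population}.
Our lower bounds allow the same unlimited precision, so
Theorem~\ref{thm:det-low} shows that precision alone cannot replace the random
seed.
\end{remark}

\section{Convex minimizers under random reweighting}\label{sec:tools}

Let $h_1,\ldots,h_n:\R^d\to\R$ be smooth and convex.  Their \emph{proximal map}
is
\[
 u(w,\zeta)=\arg\min_u\Bigl\{\sum_iw_ih_i(u)+\tfrac12\|u-\zeta\|^2\Bigr\},
 \qquad w\in(0,\infty)^n,\ \zeta\in\R^d.
\]
A \emph{proximal rule} is a report $\widehat B=\beta(u(w,\zeta))$ with
$\beta:\R^d\to\cY$ Borel.  Given nonzero nonnegative measures $q_1,\ldots,q_n$ on
$\cY$, let $p_w$ be the probability distribution proportional to $\sum_iw_iq_i$.

\begin{lemma}[Reduction to proximal rules]\label{lem:smooth}
\leavevmode
\begin{enumerate}
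\item[(a)] For every pair there are proximal maps $u_1,u_2,\ldots$ such that, for
every $\zeta$ and every sequence $w_j\to w$ in $(0,\infty)^n$,
\[
 \limsup_j r_{\Jac}\bigl(p_w,\pred(u_j(w_j,\zeta))\bigr)\le\fl(p_w).
\]
\item[(b)] If $(w,\zeta)$ is random and every proximal rule satisfies
$\E\,r_{\Jac}(p_w,\widehat B)\ge b$, then $\aran(s,d)\ge b$.
\end{enumerate}
\end{lemma}

The next two lemmas hold for every proximal map.

\begin{lemma}[Exponential-moment inequality]\label{lem:moment}
Let $(\xi,\zeta)$ have density proportional to
$\exp(-(\|\xi\|^2+\|\zeta\|^2)/2)$ on $[-1,1]^n\times[-1,1]^d$, and let
$U=u(3\one+\xi,\zeta)$.  For every Borel $v:\R^d\to\R^n$,
\[
 \E\exp\bigl(\ip{v(U)}{\xi}-\|v(U)\|^2\bigr)\le8^d .
\]
In particular, $\E\ip{v(U)}{\xi}\le3\sqrt d$ if $\|v\|\le1$ everywhere.
\end{lemma}

\begin{lemma}[Insensitivity to a random shift]\label{lem:shift}
Let $W\in\R^{n\times D}$ have rows of norm at most one, and put
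$\cK=\{x:\|Wx\|_\infty\le1\}$.  Let $\xi\in\R^D$ and $\zeta\in\R^d$ be independent
standard Gaussian vectors.  For $a\in\R^D$, let $\rho_a$ be the subprobability
density of $u(3\one+W(\xi+a),\zeta)$ on the event $\xi+a\in\cK$.  If $a$ is random
with $\|Wa\|_\infty\le1/4$ and $\E aa^\top\preceq\eta I$, then
\[
 \E_a\,\tfrac12\!\int|\rho_a-\rho_{-a}|
 \le\sqrt{2\bigl(\Pr(\|W\xi\|_\infty>\tfrac12)+17\eta d\bigr)} .
\]
\end{lemma}

\noindent
All three lemmas are proved in Appendix~\ref{app:tools}.  The inputs $(w,\zeta)$
with a given minimizer form an affine slice of codimension $d$.  The density of
the minimizer is an integral over this slice, weighted by a Hessian determinant.
Convexity lets us compare these determinants at different weights.

\section{Lower bounds with fewer coordinates than labels}\label{sec:low}

\begin{theorem}[Optimal random floor]\label{thm:ran-low}
There is an absolute constant $c>0$ such that, whenever $1\le d\le cs$,
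\[
 c/\sqrt d\le\aran(s,d)\le\sqrt{2/d}.
\]
Consequently, for sufficiently small $\alpha$ and $s\ge C/\alpha^2$, with $C$
absolute, the least dimension of a random pair with expected floor at most
$\alpha$ is $\Theta(1/\alpha^2)$.
\end{theorem}

\noindent\emph{Proof sketch.}
We take $n$ outcomes that share a large core and otherwise form an orthogonal
array.  Under equal weights, every report containing the core scores
$1/2+O(1/n)$.  Under the weights $3\one+\xi$, the best report gains
$\Omega(1/\sqrt n)$ on average.  By Lemma~\ref{lem:moment}, a proximal rule gains
only $O(\sqrt d/n)$.  We then take $n$ to be a large multiple of $d$.

\begin{theorem}[Randomness is necessary]\label{thm:det-low}
For all $s,d\ge1$, we have $\adet(s,d)\ge\frac12-\frac{4d}{s}$.
\end{theorem}

\noindent
Appendix~\ref{app:low} proves both theorems.

\section{Lower bounds in superpolynomial dimension}\label{sec:high}

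At very small tolerances we need exact ties.  The following identity is
Lemma~5.1 of \citet{zhang2026} when $r=1$.  Taking $r$ proportional to $s$ gives
every optional label a constant probability.

\begin{lemma}[Balancing with a large core]\label{lem:balance}
Fix a core of $r\ge1$ labels, and let $\cU$ be the family of sets containing it.
Let $q$ be the distribution on $\cU$ with $q(A)\propto r^{|A|}/(|A|-1)!$.  Then
every report in $\cU$ is Bayes-optimal under $q$.
\end{lemma}

\begin{proposition}[Explicit lower bounds]\label{prop:high}
Let $t\ge2$ be an integer and $k$ an odd positive integer, with $s\ge3tk$ and
$t^{k-1}\ge10^6kd$.  Then
\begin{equation}\label{eq:ran-high}
 \aran(s,d)\ge\tfrac1{36}(49t)^{-k},
\end{equation}
and, for every $\ell\ge2$,
\begin{equation}\label{eq:det-high}
 \adet(s,d)^{1-1/\ell}\ge\tfrac1{10}\,\ell^{-k}\,t^{k/2}(49t)^{-k(1+2/\ell)}.
\end{equation}
\end{proposition}

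\noindent\emph{Proof sketch.}
Under $q$, the Jaccard kernel multiplies at least $t^k$ orthogonal functions of
degree $k$ by a common factor $\gamma\ge(49t)^{-k}$.  For~\eqref{eq:ran-high}, we
perturb $q$ along these functions by Gaussian noise and by a signal favoring one
random report.  Lemma~\ref{lem:shift} shows that a proximal rule misses the
signal.  For~\eqref{eq:det-high}, a deterministic pair yields a matrix of rank at
most $d+1$ that dominates the score matrix and is close to it in mean.
Hypercontractivity limits how close it can be.

\begin{theorem}[Optimal exponents]\label{thm:high}
Suppose $s,d\to\infty$ with $\log s=o(\log d)$ and $\log d=o(s)$.  Then
\[
 \aran(s,d)=d^{-1+o(1)},\qquad \adet(s,d)=d^{-1/2+o(1)}.
\]
The two lower bounds hold without the assumption $\log s=o(\log d)$.
\end{theorem}

\noindent
The results of this section are proved in Appendix~\ref{app:high}.

\begin{remark}[Zero floor]
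Taking $t=2$ in~\eqref{eq:ran-high} shows that $\aran(s,d)=0$ requires
$d=\Omega(2^{s/6}/s)$.  Exact calibration thus remains exponentially expensive for
random surrogates.
\end{remark}

\begin{remark}[The other empty-set convention]
All bounds also hold when $\Jac(\varnothing,\varnothing)=0$.  For the upper bounds,
set $\sigma(\varnothing)=0$ and $\Phi(\varnothing)=0$.  The lower-bound proofs
never use the value of $\Jac(\varnothing,\varnothing)$.
\end{remark}

\section{Conclusion}

A random convex surrogate attains expected Jaccard floor $\alpha$ with
$O(\min\{1/\alpha^2,\sqrt s/\alpha\})$ coordinates on every data distribution.
The first term is optimal up to a constant when there are many labels.  The
second has the optimal exponent when $1/\alpha$ is superpolynomial and
subexponential in $s$.  Deterministic surrogates cannot match the bound in either
regime.

We have not determined the optimal floors when $d=s^\beta$ for a fixed $\beta>1$.
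There our results give $d^{-1-o(1)}\le\aran(s,d)\le20\sqrt s/d$.  It also remains
open how much of the saving survives when the regret transfer must have
polynomial constants.

\appendix

\section{Proof of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each of the finitely many choices of hashes, both floors are semialgebraic
functions of $(\tau,p)$.  They are therefore measurable.

Fix $p$ and let $F(v)=\Pr_p(\iota(A)\le v)$.  Away from the integers,
$v\mapsto\E_p\ell_\tau(A,v)$ has slope $F(v)-\tau$.  Almost surely no $\tau_j$ is a
value of $F$.  The $j$th quantile risk then has the unique minimizer
$\min\{v:F(v)\ge\tau_j\}=:\iota(A_j)$, and $A_1,\ldots,A_m$ are independent with
law $p$.  The square-loss risk has the unique minimizer $z=\E_p\Phi_\pm(A)$.  All
these risks are coercive, so predictions with vanishing surrogate regret converge
to the minimizers.  In particular, $\widehat p(v)$ eventually equals the empirical
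distribution $\widehat p$ of the $A_j$.  Put
\[
 \nu=p-\widehat p,\qquad \Delta=\Bigl\|\sum_A\nu_A\Phi(A)\Bigr\|.
\]
Independence gives $\E\Delta^2\le1/m$.

\paragraph{The quantile pair.}
If $B^\star$ is optimal for $p$ and $\widehat B$ is optimal for $\widehat p$, then
\[
 r_{\Jac}(p,\widehat B)
 \le\Bigl\langle\sum_A\nu_A\Phi(A),\Phi(B^\star)-\Phi(\widehat B)\Bigr\rangle
 \le\sqrt2\,\Delta .
\]
Taking $m=d$ gives $\E\fl(p)\le\sqrt{2/d}$.

For a data distribution, let $\Delta_X$ be the value of $\Delta$ at $p_X$.  By
Fubini's theorem, $\E_X\fl(p_X)\le\sqrt2\,\E_X\Delta_X$ for almost every seed.
Changing one $\tau_j$ changes $\E_X\Delta_X$ by at most $\sqrt2/d$.  McDiarmid's
inequality gives $\Pr(\E_X\Delta_X>d^{-1/2}+x)\le e^{-dx^2}$, which is the
probability bound in the theorem.

\paragraph{The corrected pair.}
Let $Y_j=\sum_A\nu_A\sigma_j(A)$.  At the surrogate minimizer, the objective
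in~\eqref{eq:link} exceeds $\E_p\Jac(A,B)$ by
\[
 \delta(B)=\frac1m\sum_{j=1}^mY_j\sigma_j(B)-\sum_A\nu_A\Jac(A,B).
\]
The objective is continuous in $z$, so $\fl(p)\le2\max_B|\delta(B)|$.

Condition on the levels.  By~\eqref{eq:minhash}, $\delta(B)$ is a centered average
of independent terms, and $\E Y_j^2=\Delta^2$.  Symmetrization and the
sub-Gaussian maximal inequality for $2^{s+1}$ Rademacher sums give
\[
 \E\max_B|\delta(B)|
 \le\frac2m\sqrt{2\log2^{s+1}}\ \E\Bigl(\sum_jY_j^2\Bigr)^{1/2}
 \le2\Delta\sqrt{\frac{2(s+1)\log2}{m}} .
\]
Averaging over the levels yields $\E\fl(p)\le8\sqrt{s\log2}/m$.  For $d\ge2$, take
$m=\lfloor d/2\rfloor\ge d/3$ and use $24\sqrt{\log2}<20$.  For $d=1$, the bound
$20\sqrt s/d$ is trivial.
\end{proof}

\section{Proofs for random reweighting}\label{app:tools}

For a proximal map, let $G(u)$ be the $d\times n$ matrix with columns
$\nabla h_i(u)$, and put $H(w,u)=I+\sum_iw_i\nabla^2h_i(u)$.  By strong convexity,
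\begin{equation}\label{eq:foc}
 u(w,\zeta)=u\quad\Longleftrightarrow\quad\zeta=u+G(u)w .
\end{equation}
For fixed $w$, the map $u\mapsto u+G(u)w$ is thus a diffeomorphism of $\R^d$ with
Jacobian $H(w,u)\succ0$.  By the implicit function theorem, $u(w,\zeta)$ is
continuous in $(w,\zeta)$.  We write $z(u)=u+3G(u)\one$.

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
Put $\psi_i(u)=\sum_Aq_i(A)\Psi(A,u)\ge0$ and
$\underline\psi(w)=\inf_u\sum_iw_i\psi_i(u)$.  The function $\underline\psi$ is
finite and concave on $(0,\infty)^n$, hence continuous.  Fix $j$.  By compactness,
some finite set $F\subset\R^d$ contains a $1/(2j)$-minimizer of $\sum_iw_i\psi_i$
for every $w\in[1/j,j]^n$.

Let $\psi_i^\delta$ be the convolution of $\psi_i$ with a smooth even probability
density supported in the ball of radius $\delta$.  It is smooth and convex, it
dominates $\psi_i$ by Jensen's inequality, and it tends to $\psi_i$ pointwise as
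$\delta\downarrow0$.  Hence
\[
 \sum_iw_i\psi_i^\delta(u)+\tfrac\delta2\|u-\zeta\|^2
\]
dominates $\sum_iw_i\psi_i(u)$ everywhere.  For small $\delta$, the excess is at
most $1/(2j)$ whenever $u\in F$, $w\in[1/j,j]^n$, and $\|\zeta\|\le j$.  For such
$w$ and $\zeta$, its minimizer is therefore a $1/j$-minimizer of
$\sum_iw_i\psi_i$.  This minimizer is the proximal map $u_j$ of the functions
$\psi_i^\delta/\delta$.

Now let $w_j\to w$.  For large $j$, the point $u_j(w_j,\zeta)$ is a
$1/j$-minimizer for the weights $w_j$.  These weights are bounded away from zero,
so each $\psi_i(u_j(w_j,\zeta))$ stays bounded.  Continuity of $\underline\psi$
then gives $r_\Psi(p_w,u_j(w_j,\zeta))\to0$, which proves (a).

For (b), apply (a) with $w_j=w$ and use the reverse Fatou lemma.  This gives
$\E_w\fl(p_w)\ge b$ for every pair.  For a random pair, it follows that
$\sup_p\E_\omega\fl_\omega(p)\ge\E_\omega\E_w\fl_\omega(p_w)\ge b$.
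\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}

\begin{proof}
We use the Pr\'ekopa--Leindler inequality \citep{gardner2002}: if nonnegative
integrable functions satisfy $F_0(\frac{x+x'}2)\ge\sqrt{F_1(x)F_2(x')}$ for all
$x,x'$, then $(\int F_0)^2\ge\int F_1\int F_2$.  The density $f$ of $(\xi,\zeta)$
is even and satisfies
\begin{equation}\label{eq:strong}
 \sqrt{f(y)f(y')}\le e^{-\|y-y'\|^2/8}f\Bigl(\frac{y+y'}2\Bigr).
\end{equation}

\paragraph{Step 1: one slice.}
For a $d\times n$ matrix $G$, define
\[
 M_G(z,v)=\int f(\xi,z+G\xi)\,e^{\ip v\xi}\,d\xi .
\]
Apply~\eqref{eq:strong} to $y=(\xi,z+G\xi)$ and $y'=(\xi',-z+G\xi')$.  Since
$\ip v{\xi-\xi'}-\|\xi-\xi'\|^2/8\le2\|v\|^2$, Pr\'ekopa--Leindler gives
\[
 \sqrt{M_G(z,2v)M_G(-z,-2v)}\le e^{2\|v\|^2}M_G(0,0).
\]
The two factors on the left are equal because $f$ is even.  A second application
gives $M_G(0,0)M_G(z,0)\le M_G(z/2,0)^2$.  By Cauchy--Schwarz,
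\begin{equation}\label{eq:slice}
 M_G(z,v)\le\sqrt{M_G(z,2v)M_G(z,0)}\le e^{\|v\|^2}M_G(z/2,0).
\end{equation}

\paragraph{Step 2: change of variables.}
By~\eqref{eq:foc}, the pair $(\xi,U)$ has density
$f(\xi,z(u)+G(u)\xi)\det H(3\one+\xi,u)$.  The Hessians of the $h_i$ are positive
semidefinite, so $H(3\one+\xi,u)\preceq4H(\one,u)$.  With~\eqref{eq:slice}, this
gives
\begin{equation}\label{eq:moment-integral}
 \E e^{\ip{v(U)}\xi-\|v(U)\|^2}
 \le4^d\int M_{G(u)}(z(u)/2,0)\det H(\one,u)\,du .
\end{equation}

\paragraph{Step 3: double the noise.}
Let $U'=u(3\one+2\xi,2\zeta)$.  By~\eqref{eq:foc}, the pair $(\xi,U')$ has density
\[
 2^{-d}f\bigl(\xi,z(u)/2+G(u)\xi\bigr)\det H(3\one+2\xi,u).
\]
This density integrates to one, and $H(3\one+2\xi,u)\succeq H(\one,u)$.  The
integral in~\eqref{eq:moment-integral} is therefore at most $2^d$, which proves
the first claim.

If $\|v\|\le1$, apply that claim to $\lambda v$.  Jensen's inequality gives
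$\lambda\E\ip{v(U)}\xi\le\lambda^2+d\log8$.  Take $\lambda=\sqrt{d\log8}$ and note
that $2\sqrt{\log8}<3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shift}}

\begin{proof}
Let $\varphi$ be the standard Gaussian density on $\R^{D+d}$.  Fix $u$, and write
$z=z(u)$, $\Gamma=G(u)W$, and $H_x=H(3\one+Wx,u)$.  By~\eqref{eq:foc},
\[
 \rho_a(u)=\int_{\cK}\varphi(x-a,z+\Gamma x)\det H_x\,dx .
\]
Let $P$ be the orthogonal projection onto the row space of $\Gamma$, and put
$b=a-Pa$.  Then $P$ has rank at most $d$ and $\Gamma b=0$.  For $x\in\cK/2$, define
\[
 K_i=H_x^{-1/2}\nabla^2h_i(u)H_x^{-1/2},\qquad T=\sum_i(Wb)_iK_i .
\]
We have $K_i\succeq0$, $\sum_iK_i\preceq I$, and
$\det H_{x\pm b}=\det H_x\det(I\pm T)$.

Suppose first that $\|Pa\|\le1/4$.  Then $\|Wb\|_\infty\le1/2$.  Hence
$x\pm b\in\cK$ and $-I/2\preceq T\preceq I/2$ for $x\in\cK/2$.  Substitute $x\pm b$
for $x$ in $\rho_{\pm a}(u)$, restrict both integrals to $\cK/2$, and apply
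Cauchy--Schwarz:
\[
 \sqrt{\rho_a(u)\rho_{-a}(u)}
 \ge\int_{\cK/2}\varphi(x,z+\Gamma x)\det H_x\;
    e^{-\|Pa\|^2/2}\sqrt{\det(I-T^2)}\,dx .
\]
Since $\sqrt{\det(I-T^2)}\ge1-\tr T^2$, we obtain
\begin{equation}\label{eq:affinity}
 \sqrt{\rho_a(u)\rho_{-a}(u)}
 \ge\int_{\cK/2}\varphi(x,z+\Gamma x)\det H_x\,
    \bigl(1-16\|Pa\|^2-\tr T^2\bigr)\,dx .
\end{equation}
This also holds when $\|Pa\|>1/4$, because the right-hand side is then negative.

Average over $a$ with $(x,u)$ fixed.  We have $\E\|Pa\|^2\le\eta d$ and
$\E bb^\top\preceq\eta I$.  The latter implies $|\E(Wb)_i(Wb)_{i'}|\le\eta$.  As
$\tr(K_iK_{i'})\ge0$,
\[
 \E\tr T^2\le\eta\sum_{i,i'}\tr(K_iK_{i'})\le\eta d .
\]
Integrating~\eqref{eq:affinity} over $u$ now gives
\[
 \E_a\int\sqrt{\rho_a\rho_{-a}}\ge\Pr(\xi\in\cK/2)-17\eta d .
\]
For subprobability densities, Cauchy--Schwarz gives
$\frac12\int|\rho_a-\rho_{-a}|\le(2-2\int\sqrt{\rho_a\rho_{-a}})^{1/2}$.  Jensen's
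inequality completes the proof.
\end{proof}

\section{Proofs of the low-dimensional lower bounds}\label{app:low}

\subsection{Proof of Theorem~\ref{thm:ran-low}}

\begin{proof}
By Theorem~\ref{thm:upper}, only the lower bound remains.

\paragraph{Step 1: nearly tied reports.}
Let $m=3^h$, and use the $4m$ labels $\mathbb F_3^h\times(\mathbb F_3\cup\{*\})$.
The labels $(j,*)$ form the core.  Each affine function
$\mathbb F_3^h\to\mathbb F_3$ defines an outcome, consisting of the core and the
graph of the function.  Call these outcomes $A_1,\ldots,A_n$, where $n=3m$, and
let $q_i$ be the point mass at $A_i$.

Adding the core to a report cannot lower its score on any $A_i$.  We may
therefore assume that each report $B$ consists of the core and a set $T$ of other
labels.  Put
\[
 \kappa=1+\frac{|T|}{3m}\in[1,2],\qquad x_i=\frac{|A_i\cap T|-|T|/3}{m}.
\]
A uniformly random affine function has uniform, pairwise independent values.  For
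uniform $i$, the count $|A_i\cap T|$ thus has mean $|T|/3$ and variance at most
$2m/9$.  Hence $\sum_ix_i=0$ and $\sum_ix_i^2\le2/3$.

We have $|A_i\cap B|=m(\kappa+x_i)$ and $|A_i\cup B|=m(2\kappa-x_i)\ge2m$.
Therefore
\begin{equation}\label{eq:expansion}
 v_i(B):=\Jac(A_i,B)-\frac12=\frac{3x_i}{2(2\kappa-x_i)}
 =\frac{3x_i}{4\kappa}+\frac{3x_i^2}{4\kappa(2\kappa-x_i)} .
\end{equation}
It follows that $\|v(B)\|\le1$ and $\sum_iv_i(B)\le1/4$.

\paragraph{Step 2: the score of a proximal rule.}
Draw $(\xi,\zeta)$ as in Lemma~\ref{lem:moment}, and put $w=3\one+\xi$.  The
expected score of $B$ under $p_w$ is $\frac12+\ip w{v(B)}/\sum_iw_i$.  By that
lemma, every proximal rule satisfies
\[
 \E\ip w{v(\widehat B)}\le3\sqrt d+\tfrac34\le4\sqrt d .
\]

\paragraph{Step 3: the Bayes score.}
For $j\in\mathbb F_3^h$, let
$y_j=\sum_i\xi_i\bigl(\one\{(j,0)\in A_i\}-\frac13\bigr)$.  Choose the report with
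$T=\{(j,0):y_j>0\}$.  The last term of~\eqref{eq:expansion} is nonnegative and
$\sum_ix_i=0$, so
\[
 \ip w{v(B)}\ge\frac3{4\kappa}\ip\xi x\ge\frac3{8m}\sum_j(y_j)_+ .
\]
The coefficients of $y_j$ have squared sum $2m/3$, and
$\E|\xi_i|\ge1-e^{-1/2}>0.39$.  Condition on the signs of the $\xi_i$ and apply
Jensen's inequality.  Khintchine's inequality
$\E|\sum_i\pm c_i|\ge\|c\|/\sqrt3$ then gives $\E|y_j|\ge0.39\sqrt{2m}/3$.  Since
$y_j$ is symmetric,
\[
 \E\max_B\ip w{v(B)}\ge\sqrt m/30 .
\]

\paragraph{Step 4: the choice of $m$.}
Regret is nonnegative and $\sum_iw_i\le12m$.  Every proximal rule therefore has
expected regret at least $(\sqrt m/30-4\sqrt d)/(12m)$.  Choose $m$ with
$240^2d\le m<3\cdot240^2d$.  If $s\ge12\cdot240^2d$, there are enough labels, and
Lemma~\ref{lem:smooth}(b) gives $\aran(s,d)\ge1/(720\sqrt m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det-low}}

\begin{proof}
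Let $m=\lfloor s/2\rfloor$.  We may assume $d<m$, since the claim is otherwise
trivial.  For $x$ in the unit sphere $S^d\subset\R^{d+1}$, the polynomial
$P_x(i)=\sum_{l=0}^dx_li^l$ vanishes at no more than $d$ points of $[m]$.  By
compactness, there is $\delta>0$ such that, for every $x$, at least $m-d$ of the
values $|P_x(i)|$ are at least $\delta$.  Let $\theta_i(x)$ be $P_x(i)/\delta$
clipped to $[-1,1]$.

Let $p^x$ choose one label independently from each pair $\{2i-1,2i\}$, taking the
first with probability $(1+\theta_i(x))/2$.  Any two outcomes in its support share
at least $m-d$ labels.  Its Bayes score is thus at least $(m-d)/(m+d)$.  If
$A\sim p^x$, then $[2m]\setminus A\sim p^{-x}$.  Every report $B$ satisfies
$\Jac(A,B)+\Jac([2m]\setminus A,B)\le1$, so
\begin{equation}\label{eq:antipodal}
 \max_\pm r_{\Jac}(p^{\pm x},B)\ge\frac{m-d}{m+d}-\frac12\ge\frac12-\frac{4d}s .
\end{equation}

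Fix a pair and $0<\eta<1$.  Let $w(x)$ be the mixture of $p^x$ and the uniform
distribution on $\cY$, with weight $\eta$ on the latter.  Take the maps $u_j$ of
Lemma~\ref{lem:smooth}, with the point masses on $\cY$ as the measures $q_i$.  The
Borsuk--Ulam theorem gives $x_j\in S^d$ with $u_j(w(x_j),0)=u_j(w(-x_j),0)$.
Along a subsequence, $x_j\to x$ and these common points link to one report $B$.
Lemma~\ref{lem:smooth}(a) yields
\[
 \fl(w(\pm x))\ge r_{\Jac}(w(\pm x),B)\ge r_{\Jac}(p^{\pm x},B)-2\eta .
\]
Apply~\eqref{eq:antipodal} and let $\eta\downarrow0$.
\end{proof}

\section{Proofs of the superpolynomial-dimensional lower bounds}\label{app:high}

\subsection{Proof of Lemma~\ref{lem:balance}}

\begin{proof}
Let $O$ be the set of labels outside the core.  An outcome with $i$ labels in $O$
has weight proportional to $f(i)=r^i/(r+i-1)!$, and $(r+i)f(i+1)=rf(i)$.  For
$T\subseteq O$ and $j\ge0$, write $r+|T|+j=(r+|I|+j)+|T\setminus I|$ to obtain
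\begin{align*}
 (r+|T|+j)\sum_{I\subseteq T}f(|I|+j+1)
 &=\sum_{I\subseteq T}rf(|I|+j)+\sum_{I\subseteq T}|T\setminus I|\,f(|I|+j+1)\\
 &=\sum_{I\subseteq T}(r+|I|)f(|I|+j).
\end{align*}
The last step reindexes the second sum by adding an element of $T\setminus I$ to
$I$.  The unnormalized score of the report consisting of the core and $T$ is
therefore
\[
 \sum_{J\subseteq O\setminus T}\ \sum_{I\subseteq T}
   \frac{r+|I|}{r+|T|+|J|}f(|I|+|J|)=\sum_{J\subseteq O}f(|J|+1).
\]
This does not depend on $T$.  Adding the core never hurts a report, so the common
value is optimal.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:high}}

\begin{proof}
Put $r=tk$.  By monotonicity, we may assume $s=3r$.  Take $\cU$ and $q$ from
Lemma~\ref{lem:balance}, and arrange the labels outside the core into pairs
$\{i^+,i^-\}$, $i\in[r]$.  For each $k$-element set $S\subseteq[r]$, define
\[
 \chi_S(A)=\prod_{i\in S}\bigl(\one\{i^+\in A\}-\one\{i^-\in A\}\bigr).
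\]
The number of these functions is $D=\binom rk\ge t^k\ge3\cdot10^5sd$.  Let
$\mathcal G$ be the group generated by swaps within pairs and permutations of the
pairs.  It preserves $q$ and $\Jac$.  Swaps show that the $\chi_S$ are centered
and orthogonal under $q$.

\paragraph{Step 1: the degree-$k$ coefficient.}
For $y\in\{-1,1\}^r$, let $B_y$ consist of the core and the label of sign $y_i$
from each pair.  By symmetry, there is a number $\gamma$ such that, for all $S$
and $y$,
\begin{equation}\label{eq:eigen}
 \E_q[\chi_S(A)\Jac(A,B_y)]=\gamma\,\chi_S(B_y),\qquad
 \chi_S(B_y)=\prod_{i\in S}y_i .
\end{equation}
We claim that $\gamma\ge(49t)^{-k}$.

Take $y=\one$.  Say that $A$ splits a pair if it contains exactly one of its
labels.  Only outcomes splitting all pairs in $S$ contribute to~\eqref{eq:eigen}.
Swaps in $S$ partition these outcomes into classes of $2^k$ equally likely
members.  On a class, $M=|A|+|B_y|$ is constant and $\Jac(A,B_y)=M/(M-I)-1$, where
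$I=|A\cap B_y|$.  Let $I_0$ be the least value of $I$ on the class.  The sum of
$\chi_S(A)\Jac(A,B_y)$ over the class is the $k$th forward difference
\[
 \sum_{j=0}^k(-1)^{k-j}\binom kj\frac{M}{M-I_0-j}
 =\frac{M\,k!}{\prod_{j=0}^k(M-I_0-j)}\ge\frac{k!}{s^k}.
\]
The inequality holds because each factor in the denominator is the size of a
union, and the first is at most $M$.

Adding a label multiplies $q(A)$ by $r/|A|\in[1/3,1]$.  Given all labels outside a
pair, its four states thus have weights $1,b,b,bb'$ with $b,b'\in[1/3,1]$.  The
pair is split with conditional probability at least $2b/(1+3b)\ge1/3$.  All pairs
in $S$ are therefore split with probability at least $3^{-k}$, and
\[
 \gamma\ge\frac{k!}{(6s)^k}\ge(18et)^{-k}\ge(49t)^{-k}.
\]

\paragraph{Step 2: a random planted report.}
For $B\in\cU$, define $v(B)\in\R^D$ by
$v_S(B)=D^{-1/2}\E_q[\chi_S(A)\Jac(A,B)]$.  Let $V=\max_{B\in\cU}\|v(B)\|$.
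By~\eqref{eq:eigen}, $V\ge\gamma$.  Let $B^\star$ be the image of a maximizer under
a uniformly random element of $\mathcal G$, and put
\[
 \lambda=16\sqrt s,\qquad a=\lambda v(B^\star)/V,\qquad
 W_{A,S}=\frac{\chi_S(A)}{4\lambda\sqrt D}\quad(A\in\cU).
\]
Swapping pair $i$ negates exactly the coordinates $v_S$ with $i\in S$, and
permutations of the pairs act transitively on the coordinates.  Hence
$\E aa^\top=(\lambda^2/D)I$.  Since $k$ is odd, swapping all pairs shows that $a$
and $-a$ have the same law.

The rows of $W$ have norm at most $1/(4\lambda)$, so $\|Wa\|_\infty\le1/4$.  Take
$\xi,\zeta$ as in Lemma~\ref{lem:shift}, independent of $a$.  Then
\[
 \Pr(\|W\xi\|_\infty>\tfrac12)\le2^{s+1}e^{-2\lambda^2}\le\tfrac1{64},
 \qquad 17\lambda^2d/D\le\tfrac1{64}.
\]
That lemma therefore gives $\E_a\frac12\int|\rho_a-\rho_{-a}|\le1/4$.

\paragraph{Step 3: proof of~\eqref{eq:ran-high}.}
Let $\mathcal E$ be the event $\xi+a\in\cK$, which has probability at least
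$63/64$.  Set $x=\xi+a$ on $\mathcal E$ and $x=0$ otherwise.  Use the weights
$w=3\one+Wx$ on the measures that put mass $q(A)$ at $A$, for $A\in\cU$.  Since the
$\chi_S$ are centered, $p_w(A)=q(A)w_A/3$.  By Lemma~\ref{lem:balance}, the score of
$B\in\cU$ under $p_w$ is a constant plus $\ip x{v(B)}/(12\lambda)$.

Let $\widehat B=\beta(u(w,\zeta))$ be a proximal rule.  We may assume that $\beta$
takes values in $\cU$.  On $\mathcal E$, comparison with $B^\star$ gives
\[
 12\lambda\,r_{\Jac}(p_w,\widehat B)
 \ge\lambda V-\ip a{v(\widehat B)}-2\max_{B\in\cU}|\ip\xi{v(B)}| .
\]
The Gaussian maximal inequality bounds the expectation of the last term by
$2V\sqrt{2\log2^{s+1}}\le\lambda V/4$.  By the symmetry of $a$,
\[
 \E\bigl[\one_{\mathcal E}\ip a{v(\widehat B)}\bigr]
 =\tfrac12\E_a\int\ip a{v(\beta(u))}\bigl(\rho_a(u)-\rho_{-a}(u)\bigr)\,du
 \le\lambda V/4 .
\]
Regret is nonnegative off $\mathcal E$.  The expected regret is thus at least
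$(\frac{63}{64}-\frac12)V/12\ge\gamma/36$, and Lemma~\ref{lem:smooth}(b)
proves~\eqref{eq:ran-high}.

\paragraph{Step 4: a low-rank majorant from a deterministic pair.}
Fix a pair with $\alpha=\sup_p\fl(p)\le1$.  Take the maps $u_j$ of
Lemma~\ref{lem:smooth}, using the point masses on $\cU$.  Let $G_j$ be the gradient
matrix of $u_j$ at the point $u_j(q,0)$.  View its rows as functions on $\cU$,
subtract their $q$-means, and let $\cF_j$ be their span.  By~\eqref{eq:foc}, every
positive probability vector $p'\perp\cF_j$ has $u_j(p',0)=u_j(q,0)$.

Along a subsequence, $\pred(u_j(q,0))$ is a fixed report $B_0$, and the spaces
$\cF_j$ have constant dimension and converge to a space $\cF$.  This space has
dimension at most $d$, and $q\perp\cF$.  Let $p\perp\cF$ be a positive probability
vector on $\cU$.  Its projections onto $\cF_j^\perp$, normalized to have total mass
one, converge to $p$.  Lemma~\ref{lem:smooth}(a) therefore gives
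$r_{\Jac}(p,B_0)\le\alpha$.  Mixing with $q$ and taking a limit extends this to
every probability vector $p\perp\cF$.

By linear programming duality, for each $y$ there is $f_y\in\cF$ with
\[
 L(A,y):=\Jac(A,B_0)+\alpha+f_y(A)\ \ge\ J(A,y):=\Jac(A,B_y)
 \qquad(A\in\cU).
\]
As $B_y$ is optimal under $q$, we have $\E_q[L(A,y)-J(A,y)]\le\alpha$.  The
nonnegative functions $L(\cdot,y)$ have $L_1(q)$-norm at most $2$, and they lie in
one space of dimension at most $d+1\le D/2$.

\paragraph{Step 5: truncation.}
By Auerbach's lemma, that space has a basis of $L_1(q)$-unit vectors $b_j$ whose
coordinate functionals have norm one.  Thus $L(A,y)\le2\sum_j|b_j(A)|$ for all $y$,
and this envelope has $q$-mean at most $D$.  Put $R=25/\gamma^2$, and let $g(A)$
indicate that the envelope is at most $R$.  Markov's inequality gives
$\Pr_q(g=0)\le D/R$.

Draw $A\sim q$ and an independent uniform $y$.  The function $Z=g\cdot(L-J)$
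satisfies $0\le Z\le R$ and $\E Z\le\alpha$.  For a function $F(A,y)$, let
$\widehat F$ be the $D\times D$ matrix with entries
$\E[F(A,y)\chi_S(A)\chi_{S'}(B_y)]$.  Bessel's inequality bounds its Frobenius norm
by $(\E F^2)^{1/2}$.  By~\eqref{eq:eigen}, $\widehat J=\gamma I$, while
$\widehat{gL}$ has rank at most $D/2$.  Since $Z=(gL-J)+(1-g)J$,
\begin{equation}\label{eq:frobenius}
 \|\widehat Z\|_{\mathrm F}\ge\gamma\sqrt{D/2}-\sqrt{D/R}\ge\gamma\sqrt D/2 .
\end{equation}

\paragraph{Step 6: proof of~\eqref{eq:det-high}.}
We can write $\|\widehat Z\|_{\mathrm F}=\E[ZQ]$, where
$Q=\sum_{S,S'}c_{S,S'}\chi_S(A)\chi_{S'}(B_y)$ and $\sum c_{S,S'}^2=1$.  Condition
on the number of labels that $A$ has in each pair.  Then $Q$ is a multilinear
polynomial of degree at most $2k$ in independent uniform signs, with second moment
at most one.  For such a polynomial and $\ell\ge2$, Bonami's hypercontractive
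inequality states that $(\E|Q|^\ell)^{1/\ell}\le(\ell-1)^k$
\citep[Theorem~9.21]{odonnell2014}.  The same bound holds after removing the
conditioning.  H\"older's inequality and~\eqref{eq:frobenius} give
\[
 \gamma\sqrt D/2\le\ell^k\bigl(\E Z^{\ell/(\ell-1)}\bigr)^{1-1/\ell}
 \le\ell^kR^{1/\ell}\alpha^{1-1/\ell}.
\]
Substituting $R^{1/\ell}\le5\gamma^{-2/\ell}$, $D\ge t^k$, and
$\gamma\ge(49t)^{-k}$ proves~\eqref{eq:det-high}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}

\begin{proof}
When $s=d^{o(1)}$, the upper bounds follow from Theorem~\ref{thm:upper}
and~\eqref{eq:zhang}.  For the lower bounds, put
\[
 M=\min\Bigl\{\sqrt{\log d},\ \tfrac12\log\frac{s}{\log d}\Bigr\}\to\infty .
\]
Let $k$ be the least odd integer with $k\ge1+(\log d)/M$, and let
$t=\lceil(10^6kd)^{1/(k-1)}\rceil$.  Then $k\to\infty$, $k=o(\log d)$, and
$\log t=(1+o(1))M$.  Consequently,
\[
 t^k=d^{1+o(1)},\qquad 3tk\le(s/\log d)^{1/2+o(1)}\log d=o(s).
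\]
Proposition~\ref{prop:high} therefore applies for large $s$, and $C^k=d^{o(1)}$ for
every constant $C$.  Equation~\eqref{eq:ran-high} gives
$\aran(s,d)\ge d^{-1-o(1)}$.  For each fixed $\ell$, equation~\eqref{eq:det-high}
gives $\adet(s,d)^{1-1/\ell}\ge d^{-1/2-2/\ell-o(1)}$.  Since $\ell$ can be
arbitrarily large, $\adet(s,d)\ge d^{-1/2-o(1)}$.
\end{proof}

\end{document}
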